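# A SHARP MOMENT THRESHOLD FOR ADDITIVE COEFFICIENT MODELS WITH THREE OR MORE TUNING VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The additive coefficient model is studied when its regressors have an unknown law with a bounded moment of order $q$. The components have $r\ge2$ bounded derivatives, the error variance is bounded, the tuning variables have a density bounded above and below, and the regressors satisfy a conditional small-ball condition. For independent data with at least two regressors and at least three tuning variables, the univariate mean square rate is attainable if and only if $q\ge 2/(4r^2+1)$. Below this threshold the minimax risk is $n^{-\rho+o(1)}$, where $\rho=qr(2r+1)/(1+2qr)$. With one tuning variable a strictly smaller $q$ suffices, so additivity does not always reduce the problem to a univariate one. The upper bounds extend to geometrically $\beta$-mixing data at the cost of a logarithm. A stationary autoregression with Gaussian errors is also given in which the univariate rate is unattainable.

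*Key words and phrases:* Additive coefficient model, heavy tails, minimax lower bound, moment matching, random forest graph, small-ball condition.

## 1. Introduction

Multivariate smoothing is slow unless the regression function has some structure, and additivity is the best understood such structure. A sum of univariate functions with $r$ bounded derivatives can be estimated with squared error of order $n^{-2r/(2r+1)}$, the optimal rate for one such function (Stone (1982, 1985)). Xue and Yang (2006a) brought this idea to the varying coefficient models of Hastie and Tibshirani (1993) and Chen and Tsay (1993). Their additive coefficient model is

$$Y=\sum_{l=1}^{d_1}\alpha_l(\mathbf X)T_l+\varepsilon,\qquad \alpha_l(\mathbf X)=\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(X_s),\tag{1.1}$$

with regressors $\mathbf T\in\mathbb R^{d_1}$ and tuning variables $\mathbf X\in[0,1]^{d_2}$.

Xue and Yang (2006b) proved that least squares splines of degree $r-1$ attain the univariate rate in (1.1), even for unbounded $\mathbf T$. They required conditional moments of order above four and an unconditional moment of unspecified high order. The related results of Huang and Shen (2004), Liu and Yang (2010) and Lee, Mammen and Park (2012) also need at least finite variances. One might expect that a suitable estimator needs no moments at all. In linear regression a small-ball condition controls the smallest eigenvalue of the design (Koltchinskii and Mendelson (2015)), and in linear autoregression heavy tails make estimation faster (Davis and Resnick (1986)).

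In this paper we show that some moment is necessary, and we find its order. We replace the conditions on $\mathbf T$ by

$$\inf_{|\mathbf u|=1}P\left(|\mathbf u^T\mathbf T|\ge c_3\mid\mathbf X\right)\ge c_3,\qquad E|\mathbf T|^q\le c_4,\tag{1.2}$$

and keep the usual bounds on the density of $\mathbf X$ and the error variance. For independent data with unknown design law, $d_1\ge2$ and $d_2\ge3$, the univariate rate is attainable exactly when $q\ge2/(4r^2+1)$. We also find the minimax exponent for every smaller $q$. When $d_2=1$, the weaker condition $q\ge2/(4r^2+2r+1)$ suffices.

The heuristic is as follows. On a slab of width $\ell$ in the direction $X_1$, one regressor can be of size $\ell^{-1/q}$. Only the $n\ell$ observations in the slab measure its coefficient precisely. They are spread over the whole range of the other tuning variables, so they determine that coefficient to within $(n\ell)^{-r}$. The resulting error $\ell^{-1/q}(n\ell)^{-r}$ can conceal a bump of height $\ell^r$ in another coefficient.

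Our upper bound combines minimax linear estimation (Sacks and Ylvisaker (1978), Donoho (1994)) with the small-ball method. The lower bound correlates the design with the regression function, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). It matches moments on small clusters of observations, as in work on variance estimation by Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020). See Aronow and Lopatto (2026) and Ferrere, Gamboa and Loubes (2026) for recent lower bounds under unknown rough designs. In an additive model the clusters are trees, linked through different coordinates. We match all small trees at once by adapting an argument of Erdős, Lovász and Spencer (1979).

Section 2 sets up the problem. Section 3 gives the estimator, the lower bound and the threshold, and says what remains open. Section 4 contains two examples. The assumptions and the longer proofs are in the Appendix.

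## 2. The Model

Let $\{(Y_i,\mathbf X_i,\mathbf T_i)\}_{i=1}^n$ be copies of $(Y,\mathbf X,\mathbf T)$ from (1.1), independent unless stated otherwise. Fix an integer $r\ge2$ and $L>0$, and put $\|g\|_{C^r}=\max_{0\le j\le r}\sup|g^{(j)}|$ for $g\in C^r[0,1]$. The vector $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_{d_1})^T$ belongs to the convex symmetric class

$$\mathcal A=\Big\{\mathbf g:\ g_l(\mathbf x)=\sum_{s=1}^{d_2}g_{ls}(x_s),\ \|g_{ls}\|_{C^r}\le L\text{ for all }l,s\Big\}.$$

Let $\mathcal P_q$ be the set of laws satisfying (D1)–(D4) of the Appendix. These require $\boldsymbol\alpha\in\mathcal A$, (1.2), a density of $\mathbf X$ bounded above and below, and centered errors with bounded variance. With $\|\cdot\|$ the Lebesgue $L_2$ norm on the cube, the minimax risk is

$$R_n(q)=\inf_{\hat{\boldsymbol\alpha}}\sup_{P\in\mathcal P_q}E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|^2 .$$

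The loss is placed on the coefficients because the regression function need not be square integrable. The same rates apply to the collection of constants $\alpha_{l0}$ and centered components $\alpha_{ls}$. To obtain these, estimate $\boldsymbol\alpha$ from half of the sample, project onto additive functions, and center with the other half.

A *slab* of width $\ell$ is a set $\{\mathbf y\in[0,1]^{d_2}:y_s\in I\}$, where $I$ is an interval of length $\ell$. Put $\delta_0=1/(4d_2+4)$.

**Lemma 1.** *Let $\mathbf g\in\mathcal A$, let $\mathbf x$ be a point of the cube, and let $I_s\ni x_s$ be subintervals of $[0,1]$. Let $\lambda\ge\max_s|I_s|^r$. Suppose that $\{|\mathbf g|>\lambda\}$ occupies at most a fraction $\delta_0$ of each slab $\{y_s\in I_s\}$, and at most a fraction $2\delta_0$ of the cube. Then $|\mathbf g(\mathbf x)|\le C\lambda$, where $C$ depends only on $r,L,d_1,d_2$.*

**Proof.** By Markov's inequality, for all $\mathbf y_{-s}$ outside a set of measure at most $2\delta_0$, we have $|\mathbf g(\cdot,\mathbf y_{-s})|\le\lambda$ on at least half of $I_s$. On $I_s$ this function is within $C|I_s|^r$ of a polynomial of degree $r-1$. The Remez inequality (Section A.1) then gives $|\mathbf g(x_s,\mathbf y_{-s})|\le C\lambda$. As $2\delta_0(d_2+1)<1$, some $\mathbf y$ satisfies this for every $s$ and also has $|\mathbf g(\mathbf y)|\le\lambda$. The result follows from the identity

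$$\mathbf g(\mathbf x)=\sum_{s=1}^{d_2}\mathbf g(x_s,\mathbf y_{-s})-(d_2-1)\mathbf g(\mathbf y).\qquad\square$$

## 3. Minimax Estimation

For $\nu=1,2$, define

$$\kappa_\nu=\frac{qr}{1+\nu qr},\qquad \rho_\nu(q)=\min\Big\{\frac{2r}{2r+1},\ (2r+1)\kappa_\nu\Big\}.$$

Then $\rho_\nu(q)=2r/(2r+1)$ if and only if $q\ge q_\nu$, where

$$q_1=\frac{2}{4r^2+2r+1},\qquad q_2=\frac{2}{4r^2+1}.$$

### 3.1. The estimator

For each $l$ and $\mathbf x$, let $\hat\alpha_l(\mathbf x)=\sum_iw_iY_i$, where $\mathbf w\in\mathbb R^n$ minimizes the strictly convex function

$$|\mathbf w|^2+\sup_{\mathbf g\in\mathcal A}\Big\{g_l(\mathbf x)-\sum_{i=1}^nw_i\,\mathbf g(\mathbf X_i)^T\mathbf T_i\Big\}^2.\tag{3.1}$$

The minimum bounds the mean square error given the design. The estimator uses neither $q$ nor the law of the design. Write $Q(\mathbf g)=\sum_i\{\mathbf g(\mathbf X_i)^T\mathbf T_i\}^2$. The next lemma is a standard duality.

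**Lemma 2.** *If $g_l(\mathbf x)^2\le D\{1+Q(\mathbf g)\}$ for all $\mathbf g\in\mathcal A$, then the minimum of (3.1) is at most $2D$.*

**Proof.** The hypothesis gives

$$\sup_{\mathbf g\in\mathcal A}\ \min_{|\mathbf w|^2\le D}\Big\{g_l(\mathbf x)-\sum_iw_i\,\mathbf g(\mathbf X_i)^T\mathbf T_i\Big\}=\sup_{\mathbf g\in\mathcal A}\big\{g_l(\mathbf x)-\sqrt{DQ(\mathbf g)}\big\}\le\sqrt D.$$

The first expression in braces is affine in $\mathbf w$, and linear in a vector that ranges over a bounded convex subset of $\mathbb R^{n+1}$. By the minimax theorem, one $\mathbf w$ with $|\mathbf w|^2\le D$ achieves the bound for all $\mathbf g$. Symmetry of $\mathcal A$ gives the same bound in absolute value. $\square$

**Theorem 1.** *For independent observations, any $d_1,d_2\ge1$ and any $q>0$,*

$$\sup_{P\in\mathcal P_q}E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|^2\le Cn^{-\rho_2(q)}.$$

*If $d_2=1$, the bound holds with $\rho_1(q)$ in place of $\rho_2(q)$.*

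**Corollary 1.** *If the observations are strictly stationary and geometrically $\beta$-mixing, with marginal law in $\mathcal P_q$, the bounds of Theorem 1 are attainable with $n$ replaced by $n/\log n$.*

**Proof.** Keep every $\lceil C\log n\rceil$-th observation. For large $C$, the retained sample is within $O(1/n)$ in total variation of an independent one (Yu (1994)). Apply (3.1) to it and truncate each $\hat\alpha_l$ at $\pm d_2L$. $\square$

In Corollary 1 the predictors may include lagged responses.

### 3.2. The lower bound

**Theorem 2.** *Let the observations be independent, let $d_1\ge2$, and let the constants of $\mathcal P_q$ satisfy (A.1). Put $\nu=2$ if $d_2\ge3$, and $\nu=1$ if $d_2=2$. Let $0<q<q_\nu$ and $\rho>\rho_\nu(q)$. For every sequence of estimators $\tilde{\boldsymbol\alpha}_n$:*

(i) *for all large $n$, some $P\in\mathcal P_q$ has $P(\|\tilde{\boldsymbol\alpha}_n-\boldsymbol\alpha\|^2\ge n^{-\rho})\ge1/3$;*

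(ii) *some fixed $P\in\mathcal P_q$ has $P(\|\tilde{\boldsymbol\alpha}_n-\boldsymbol\alpha\|^2\ge n^{-\rho})\ge1/4$ for infinitely many $n$.*

*In both parts, $\mathbf X$ can be taken uniform and $\varepsilon$ standard normal and independent of $(\mathbf X,\mathbf T)$.*

Theorem 1 of Xue and Yang (2006b) is an $O_p$ statement for each fixed law. Part (ii) shows that no estimator extends even this form of the result to $q<q_\nu$.

### 3.3. The moment threshold

**Corollary 2.** *For independent observations with $d_1\ge2$, $d_2\ge3$ and (A.1), one has $R_n(q)=n^{-\rho_2(q)+o(1)}$ for every $q>0$. Moreover, $R_n(q)\asymp n^{-2r/(2r+1)}$ if and only if $q\ge2/(4r^2+1)$.*

**Proof.** Take $\mathbf X$ uniform, $\mathbf T$ independent of $\mathbf X$ and uniform on the standard basis vectors, and only $\alpha_{11}$ nonzero. With normal errors this is univariate regression with at most $n$ observations, so $R_n(q)\ge cn^{-2r/(2r+1)}$ by Stone (1982). The rest follows from Theorems 1 and 2. $\square$

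For $q_1\le q<q_2$, the univariate rate is therefore attainable with one tuning variable and unattainable with three, under the same assumptions.

Several points are not settled here. For $d_2=2$ the theorems only place the threshold in $[q_1,q_2]$, and for $d_2=1$ we do not claim that $q_1$ is sharp. The factor $n^{o(1)}$ below the threshold is not identified. Corollary 1 assumes $\beta$-mixing, which is stronger than the strong mixing in Xue and Yang (2006b).

## 4. Examples

### 4.1. Two and four derivatives

The smoothness levels that go with linear and cubic splines give these values.

| Smoothness | Sufficient $q$ for $d_2=1$ | Exact threshold for $d_1\ge2$, $d_2\ge3$ |
|---|---|---|
| $r=2$ | $2/21$ | $2/17$ |
| $r=4$ | $2/73$ | $2/65$ |

For instance, take two regressors, $r=2$ and $q=1/10$. The minimax risk is of order $n^{-4/5}$ with one tuning variable, and is $n^{-5/7+o(1)}$ with three or more.

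### 4.2. A stationary autoregression

The proof of Theorem 2 uses an unknown, rough law of $\mathbf T$ given $\mathbf X$. A cruder form of the obstruction appears in an autoregression where only the coefficients are unknown.

Let $X_t$ be the stationary Markov chain that moves to $X_{t-1}/2$ with probability $1/2$, and otherwise restarts uniformly on $(1/2,1]$. Its marginal law is uniform. Let

$$Y_t=\alpha_1(X_t)Y_{t-1}+\alpha_2(X_t)Y_{t-2}+\varepsilon_t,\tag{4.1}$$

with i.i.d. standard normal errors independent of the chain. Fix $R\ge2$ and a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1/2,1]$. Consider all coefficients of the form

$$\alpha_1=R\chi+\beta+\zeta,\qquad\alpha_2=-R\beta,\tag{4.2}$$

where $\|\beta\|_{C^r},\|\zeta\|_{C^r}\le1$ and both vanish outside a common interval $J_j=(2^{-j-1},2^{-j}]$ with $j\ge3$. Put $\gamma=\log2/\log R$.

**Theorem 3.** *For each $0<q<\gamma$, the stationary processes (4.1)–(4.2) are geometrically $\beta$-mixing and satisfy (D1)–(D4), with common constants. The minimax risk over this family is at least $c\,n^{-(2r+1)(5r+6)\gamma}$.*

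For large $R$ the univariate rate is thus unattainable. The heavy tails come from the random coefficients, as in Kesten (1973). The constant in the exponent is not optimized, but Corollary 1 shows that the exponent is of order $\gamma$ as $\gamma\to0$.

## Appendix

### A.1. Assumptions and notations

The class $\mathcal P_q$ is defined by the following conditions, with fixed positive constants.

(D1) *$\mathbf X$ has a density on $[0,1]^{d_2}$ that lies between $c_1$ and $c_2$.*

(D2) *For almost every $\mathbf x$ and every unit vector $\mathbf u$, $P(|\mathbf u^T\mathbf T|\ge c_3\mid\mathbf X=\mathbf x)\ge c_3$.*

(D3) *$E|\mathbf T|^q\le c_4$.*

(D4) *$Y=\boldsymbol\alpha(\mathbf X)^T\mathbf T+\varepsilon$, with $\boldsymbol\alpha\in\mathcal A$, $E(\varepsilon\mid\mathbf X,\mathbf T)=0$ and $E(\varepsilon^2\mid\mathbf X,\mathbf T)\le1$.*

Conditions (C1) and (C2) of Xue and Yang (2006b) imply (D1), (D2) and, for $q\le4$, (D3). For (D2) this is the Paley–Zygmund inequality. The upper bounds hold for any constants. For Theorem 2 and Corollary 2 we assume that the class is not too small:

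$$c_1\le1\le c_2,\qquad c_3\le1/(3d_1),\qquad c_4\ge3.\tag{A.1}$$

Constants $c$ and $C$ do not depend on $n$ and may change from line to line. We use two standard facts.

- *Remez inequality* (Borwein and Erdélyi (1995), Section 5.1). A polynomial of degree less than $r$ that is bounded by one on half of an interval, in measure, is bounded by a constant $C_r$ on all of it.
- *Uniform deviations.* For $K$ i.i.d. points and a class of sets of VC dimension $v$, the supremum deviation of empirical from true probabilities has mean at most $C\sqrt{v/K}$ (Vershynin (2018), Section 8.3). By the bounded differences inequality, it exceeds its mean by $\delta$ with probability at most $e^{-2K\delta^2}$. The sets $\{f\ge0\}$, for $f$ in a $v$-dimensional vector space, have VC dimension at most $v$ (Dudley (1978)). Unions of two such sets have dimension at most $Cv$.

Let $\psi(u)=\{4u(1-u)\}^{r+1}$ on $[0,1]$ and $\psi=0$ elsewhere. Let $\phi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. The standard basis vectors are $\mathbf e_1,\ldots,\mathbf e_{d_1}$.

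### A.2. Technical lemmas

For the upper bound, put $\nu=1$ if $d_2=1$ and $\nu=2$ otherwise. Let $h$ be the power of two with $n^{-1/(2r+1)}\le h<2n^{-1/(2r+1)}$, and set

$$M_\ell=(n\ell^\nu)^r,\qquad\delta=\delta_0c_1c_3/(4c_2).$$

Call a slab $S$ of width $\ell$ *light* if $P(|\mathbf T|>M_\ell\mid\mathbf X\in S)\le\delta$.

**Lemma A.1.** *Under (D1) and (D2), there are $c,C_0>0$ such that the following holds for large $n$ and each light slab $S$ of width $\ell\ge h$. With probability at least $1-2e^{-cn\ell}$, for every $\mathbf g\in\mathcal A$ the set $\{|\mathbf g|>C_0\ell^r(1+Q(\mathbf g))^{1/2}\}$ occupies at most a fraction $\delta_0$ of $S$.*

**Proof.** Cut each side of $S$ into $N=\lceil\eta n\ell\rceil$ equal pieces, where $\eta$ is a small constant. Let $\mathcal G$ be the space of additive vector functions whose components are polynomials of degree less than $r$ on each piece. Its dimension is at most $d_1d_2rN$. The pieces have length at most $1/N$, and length $\ell/N$ when $d_2=1$. So each $\mathbf g\in\mathcal A$ has an approximation $\tilde{\mathbf g}\in\mathcal G$ with

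$$\sup_S|\mathbf g-\tilde{\mathbf g}|\le C_\eta\ell^r/M_\ell.\tag{A.2}$$

The events

$$E(\tilde{\mathbf g},t)=\{|\tilde{\mathbf g}(\mathbf X)^T\mathbf T|\ge t,\ |\mathbf T|\le M_\ell\},\qquad\tilde{\mathbf g}\in\mathcal G,\ t>0,$$

form a class of VC dimension at most $CN$. The number $K$ of observations in $S$ is at least $c_1n\ell/2$, except with probability $e^{-cn\ell}$. Choose $\eta$ so small that the mean uniform deviation is then at most $\delta$. Outside a further event of probability $e^{-cn\ell}$, the frequency of every $E(\tilde{\mathbf g},t)$ among these $K$ observations is within $2\delta$ of its probability given $\mathbf X\in S$.

Put $\lambda=C_0\ell^r(1+Q(\mathbf g))^{1/2}$, and suppose that $|\mathbf g|>\lambda$ on more than a fraction $\delta_0$ of $S$. Since $M_\ell\ge1$, (A.2) gives $|\tilde{\mathbf g}|\ge\lambda/2$ there when $C_0$ is large. By (D1), (D2) and lightness, $E(\tilde{\mathbf g},c_3\lambda/2)$ has conditional probability at least $4\delta-\delta$. It therefore contains at least $\delta K$ observations. For each of them (A.2) gives

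$$|\mathbf g(\mathbf X_i)^T\mathbf T_i|\ge c_3\lambda/2-C_\eta\ell^r\ge c_3\lambda/4.$$

Hence $Q(\mathbf g)\ge cn\ell\lambda^2\ge cC_0^2\{1+Q(\mathbf g)\}$, because $n\ell^{2r+1}\ge1$. This is impossible for large $C_0$. $\square$

The next lemma drives the lower bound. In its application, sites are knots on two axes, links are occupied knot intervals, and edges are observations.

A *pattern* $F$ is a finite tree with at least one edge, together with the following data.

- The nodes are colored left and right, and every edge joins the two colors.
- Each node is a *row* of two or more consecutive *sites*. Adjacent sites $(u,u+1)$ of a row form a *link*.
- Each edge $e$ is attached to a link $(u_e,u_e+1)$ of its left row and a link $(v_e,v_e+1)$ of its right row. Every link has at least one edge attached.
- Each edge has a sign $z_e=\pm1$ and an exponent $j_e$. Each link $(u,u+1)$ has an exponent $j_u$.

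Let $\mathcal F_k$ be the finite set of isomorphism classes of patterns with at most $k$ edges and all exponents in $\{0,\ldots,k\}$.

A *scheme* consists of a finite label set $\Lambda$, a function $\xi:\Lambda\to\mathbb R$, and a pair $W=(W_+,W_-)$ of real functions on $\Lambda^4$. For $\theta\in\mathbb R$ define

$$\begin{aligned}t_F(W,\theta)=\sum_a\ &\prod_eW_{z_e}(a_{u_e},a_{u_e+1},a_{v_e},a_{v_e+1})\,\{\theta z_e+\xi(a_{u_e})+\xi(a_{v_e})\}^{j_e}\\&\times\prod_{(u,u+1)}\{\xi(a_{u+1})-\xi(a_u)\}^{j_u},\end{aligned}$$

where $a$ ranges over all maps from the sites of $F$ to $\Lambda$, and $0^0=1$.

**Lemma A.2.** *For each $k$ there are $\Lambda$, $\xi$, a number $\theta_1>0$, and pairs $W^0,W^1$ with all values in $(1/4,1/3)$, such that*

$$t_F(W^0,0)=t_F(W^1,\theta_1)\quad\text{for all }F\in\mathcal F_k.$$

**Proof.** *Step 1: the $t_F(\cdot,0)$ are linearly independent functions of the scheme.* Fix $F_0\in\mathcal F_k$ and take its sites as labels. Set $W_{z_e}(u_e,u_e+1,v_e,v_e+1)=w_e$ for each edge $e$ of $F_0$, and set all other values of $W$ to zero. The links and the pairs $\{u_e,v_e\}$ form a tree on the sites. Working outward from a root, we can therefore choose $\xi$ so that

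$$y_e=\xi(u_e)+\xi(v_e)\quad\text{and}\quad\Delta_u=\xi(u+1)-\xi(u)$$

take any prescribed real values.

A labeling of another pattern $F$ contributes to $t_F$ only if it sends the four sites of each edge, in order, to those of an edge of $F_0$ with the same sign. Its contribution is then a monomial in $(w,y,\Delta)$ with coefficient one. The identity labeling of $F_0$ gives

$$\prod_ew_ey_e^{j_e}\prod_u\Delta_u^{j_u}.\tag{A.3}$$

Suppose that a labeling of $F$ gives (A.3). It is then bijective on edges. Since every link carries an edge, it translates each row into a row of the same color. The induced map of trees is bijective on edges, and hence is an isomorphism. Every link of $F_0$ carries an edge, so each translation is onto its row. The exponents must then agree, and $F=F_0$. Thus (A.3) occurs in $t_{F_0}$ and in no other $t_F$. As $F_0$ was arbitrary, independence follows.

*Step 2: a point of full rank.* Let $D=|\mathcal F_k|$. By Step 1 there are $D$ schemes whose values $t_F^{(i)}$ at $\theta=0$ form a nonsingular $D\times D$ matrix. Let $\Lambda$ be the disjoint union of their label sets, with the inherited $\xi$. On the $i$-th piece let $W$ be $\lambda_i$ times the $i$-th pair, and let $W=0$ on mixed quadruples. Patterns are connected, so

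$$t_F(W,0)=\sum_{i=1}^D\lambda_i^{|F|}\,t_F^{(i)},$$

where $|F|\ge1$ is the number of edges. At $\lambda_1=\cdots=\lambda_D=1$ the Jacobian matrix is $(|F|\,t_F^{(i)})$, which is nonsingular.

*Step 3: positive values.* Keep this $\Lambda$ and $\xi$. The polynomial map $\Phi(W)=(t_F(W,0))_{F\in\mathcal F_k}$ has rank $D$ at some point, so some $D\times D$ minor of its Jacobian is a nonzero polynomial. This minor is nonzero at some $W^1$ in the open box where all values lie in $(1/4,1/3)$. By the inverse function theorem, the image of the box contains a neighborhood of $\Phi(W^1)$. For small $\theta_1>0$ the vector $(t_F(W^1,\theta_1))_F$ lies in that neighborhood, and so equals $\Phi(W^0)$ for some $W^0$ in the box. $\square$

### A.3. Proof of the upper bound

**Proof of Theorem 1.** Since $q_1<q_2<1/2$, Jensen's inequality lets us assume $q\le1/2$. We may also take $n$ large.

Fix a direction $s$. Let $\mu_\ell$ be the total length of the dyadic intervals of length $\ell$ whose slabs are not light. Each such slab $S$ has $P(|\mathbf T|>M_\ell,\mathbf X\in S)>\delta c_1\ell$. By (D3) and Markov's inequality,

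$$\mu_\ell\le C(n\ell^\nu)^{-qr}.\tag{A.4}$$

In particular $\mu_h\le\delta_0$. As $\mu_\ell$ is a multiple of $\ell$, it vanishes unless $\ell\le Cn^{-\kappa_\nu}$. So the whole cube is light.

Let $\ell_s(x_s)$ be the length of the smallest dyadic interval that contains $x_s$, has length at least $h$, and has a light slab in direction $s$. If $\ell_s(x_s)=2\ell>h$, then the dyadic interval of length $\ell$ containing $x_s$ is not light. Since $2r-\nu qr>0$, (A.4) gives

$$\int_0^1\ell_s^{2r}\le h^{2r}+C\sum_{\ell\le Cn^{-\kappa_\nu}}\ell^{2r}(n\ell^\nu)^{-qr}\le h^{2r}+Cn^{-(2r+1)\kappa_\nu},\tag{A.5}$$

where the sum is over powers of two.

Outside an event of probability at most $Ch^{-1}e^{-cnh}$, the conclusion of Lemma A.1 holds for all light dyadic slabs of width at least $h$. Lemma 1 then applies with

$$\lambda=C_0\max_s\ell_s(x_s)^r\{1+Q(\mathbf g)\}^{1/2}.$$

Its condition on the cube holds because the light slabs of width $h$ in one direction cover all but a fraction $\delta_0$ of the cube. By Lemma 2, the conditional mean square error at $\mathbf x$ is at most $C\sum_s\ell_s(x_s)^{2r}$. On the exceptional event it is bounded by a constant, as one sees by putting $\mathbf w=0$ in (3.1). Integrating and using (A.5) completes the proof. $\square$

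### A.4. Proof of the lower bound

**Proof of Theorem 2.** Here $\nu$ is as in Theorem 2, $\kappa=\kappa_\nu$, and we may assume $\rho<1$. Choose $\eta\in(0,1)$ with $(2r+1)\kappa(1+\eta)<\rho$. Choose $k\ge2$ with $k\eta>1$ and $kr\kappa>1$. Take $\Lambda,\xi,\theta_1,W^0,W^1$ from Lemma A.2, and put $\theta_0=0$.

Call a law a *base law* if:

- $\mathbf X$ is uniform and (D2) holds;
- the error is standard normal and independent of $(\mathbf X,\mathbf T)$;
- $T_2$ is bounded;
- given $\mathbf X$, the vector $\mathbf T$ is uniform on the basis vectors whenever $X_1$ is sufficiently small.

We perturb a base law with coefficients $\boldsymbol\alpha^*$. Fix $\tau\in(0,1)$, and set

$$\ell=n^{-(1+\eta)\kappa},\qquad M=(\tau/\ell)^{1/q},\qquad N=\ell^{-1-1/(qr)},\qquad b=c_0\ell^r,$$

where $c_0$ is a small constant. Let $S=\{\ell<x_1<2\ell\}$. Let $(U,V)=(X_2,X_3)$ if $d_2\ge3$, and $(U,V)=(X_1,X_2)$ if $d_2=2$. With $\omega=\ell^{\nu-2}/N$ we have

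$$n\ell\omega=n\ell^{1/\kappa}=n^{-\eta}.\tag{A.6}$$

Also $\kappa<qr<1/4$, so that $N\ge n\ell\ge\sqrt n$.

*Step 1: two priors.* Draw labels $a_i,a_i'$, $i\ge0$, independently and uniformly from $\Lambda$. With $i=\lfloor Nu\rfloor$, put

$$\Xi(u)=\xi(a_i)+\phi(Nu-i)\{\xi(a_{i+1})-\xi(a_i)\}.$$

Define $\Xi'$ in the same way from the labels $a_i'$. Both functions are smooth, with $C^r$ norm at most $CN^r$. Under hypothesis $m\in\{0,1\}$, let

$$\alpha_1=\alpha_1^*+\theta_m b\,\psi(X_1/\ell-1),\qquad\alpha_2=\alpha_2^*+\frac bM\{\Xi(U)+\Xi'(V)\},$$

and leave the other coefficients unchanged. Since $bN^r/M=c_0\tau^{-1/q}$, each added component has $C^r$ norm at most $\tau$ when $c_0$ is small.

Change the conditional law of $\mathbf T$ only on $S$. There put $i=\lfloor NU\rfloor$ and $i'=\lfloor NV\rfloor$. For $z=\pm1$, let

$$\mathbf T=\frac{z}{\psi(X_1/\ell-1)}\,\mathbf e_1+M\mathbf e_2\quad\text{with probability }W^m_z(a_i,a_{i+1},a'_{i'},a'_{i'+1}).$$

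Call such an observation *active*. With the remaining probability, which exceeds $1/3$, let $\mathbf T$ be uniform on $\{\mathbf e_2,\ldots,\mathbf e_{d_1}\}$.

Any unit vector $\mathbf u$ has $|u_l|\ge d_1^{-1/2}$ for some $l$. If $l=1$, one of the two signs gives $|\mathbf u^T\mathbf T|\ge d_1^{-1/2}$. Otherwise $\mathbf T=\mathbf e_l$ does. Thus (D2) holds, and the new law is again a base law. As $q(r+1)<1$, the moment $E|\mathbf T|^q$ increases by at most $\ell(M^q+\int_0^1\psi^{-q})\le2\tau$ for large $n$.

Let $\mathbb P_m$ be the law of the sample under hypothesis $m$, averaged over the labels. Steps 2–4 show that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

*Step 2: inactive responses.* Subtract the known term $\boldsymbol\alpha^*(\mathbf X)^T\mathbf T$ from each response. An inactive response, whether in $S$ or not, now has conditional mean $O(b/M)=O(N^{-r})$. Replacing all these means by zero changes $\mathbb P_m$ by $O(\sqrt n\,N^{-r})=o(1)$ in total variation. We make this replacement. An active response has mean $b\{\theta_mz+\Xi(U)+\Xi'(V)\}$.

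*Step 3: the observations in $S$ form small trees.* On each of the two axes, consider the cells $[i/N,(i+1)/N)$ occupied by observations in $S$. Regard these cells as links, their endpoints as sites, and maximal runs of them as rows. Different rows share no site. Each observation in $S$ is an edge between a row on the $U$ axis and a row on the $V$ axis. This multigraph depends only on $\mathbf X_1,\ldots,\mathbf X_n$, so it is independent of the labels.

Given $\mathbf X\in S$, the variables $U$ and $V$ are independent, and each lies within $k/N$ of any given point with probability at most $C\omega$. A component with more than $k$ edges contains $k+1$ observations, each after the first lying in the same cell as an earlier one, or an adjacent cell. By (A.6), the probability that such a component exists is at most

$$C(n\ell)^{k+1}\omega^k\le Cn^{1-k\eta}\to0.$$

If there is no such component, every row has length at most $k/N$. A cycle of $j$ edges, $2\le j\le k$, then requires $j$ disjoint pairs of coordinates to be within $k/N$ of each other. The probability that one exists is at most $C\sum_{j=2}^k(n\ell\omega)^j\to0$. So, with probability tending to one, every component is a tree with at most $k$ edges. Condition on such $\mathbf X_1,\ldots,\mathbf X_n$.

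*Step 4: matching the trees.* Different components involve disjoint labels, so their data are independent. The data outside $S$ are independent of them and have the same law under both hypotheses.

Give an inactive edge the mark $z_e=0$. Given this mark, its regressor and response have a fixed law. The joint density of the marks and the active responses on one component is

$$E\Big[\prod_{z_e\ne0}W^m_{z_e}\,\varphi(y_e-b\mu_e)\prod_{z_e=0}(1-W_+^m-W_-^m)\Big].\tag{A.7}$$

Here $\varphi$ is the standard normal density, each $W$ is evaluated at the four labels of its edge, and the expectation is over labels. Writing $a$ for the labels on both axes, and $\Delta_u=\xi(a_{u+1})-\xi(a_u)$,

$$\mu_e=\{\theta_mz_e+\xi(a_{u_e})+\xi(a_{v_e})\}+\phi_e\Delta_{u_e}+\phi_e'\Delta_{v_e},$$

where $\phi_e,\phi_e'\in[0,1]$ are determined by $\mathbf X$.

Expand (A.7) in $b$ to order $k$, and multiply out the $\mu_e$ and the factors $1-W_+^m-W_-^m$. Choosing the term $1$ deletes an edge. A link left with no edge has exponent zero, and can be deleted too. What remains is a union of patterns from $\mathcal F_k$ on disjoint sets of sites.

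Each Taylor coefficient is therefore a linear combination of products of the $t_F(W^m,\theta_m)$, with multipliers that do not depend on $m$. By Lemma A.2, the two Taylor polynomials coincide. The $\mu_e$ are bounded and the derivatives of $\varphi$ are integrable, so the remainders have $L_1$ norm at most $Cb^{k+1}$. Summing over components bounds the conditional total variation distance by $Cnb^{k+1}$. This tends to zero because $kr\kappa>1$.

*Step 5: part (i).* The two versions of $\alpha_1$ do not depend on the labels. Their squared distance is $c\ell^{2r+1}$, which exceeds $16n^{-\rho}$ for large $n$. No estimate is within less than $2n^{-\rho/2}$ of both. So under one of the two mixtures the error is at least $2n^{-\rho/2}$ with probability at least $1/2-o(1)$. Hence, for all large $n$, some $m$ and some choice of labels give a law $P$ with

$$P\big(\|\tilde{\boldsymbol\alpha}_n-\boldsymbol\alpha\|\ge2n^{-\rho/2}\big)\ge1/3.\tag{A.8}$$

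Let $P^{(0)}$ be the base law with $\boldsymbol\alpha^*=0$ and $\mathbf T$ always uniform on the basis vectors. Perturbing it with $\tau=\min(1,L)/2$ gives $P\in\mathcal P_q$, which proves (i).

*Step 6: part (ii).* Obtain $P^{(j)}$ by perturbing $P^{(j-1)}$ with $\tau=2^{-j}\min(1,L)$, at a sample size $n_j>n_{j-1}$ for which (A.8) holds. Take $n_0=1$. As $n_j\to\infty$, the change in the law of one observation tends to zero in total variation, and the change in $\boldsymbol\alpha$ tends to zero uniformly. Choose $n_j$ so large that both are at most $2^{-j}/(12n_{j-1})$, and that the new slab lies below all earlier ones.

The components converge in $C^r$, and the conditional law of $\mathbf T$ changes at most once at each $\mathbf x$. The limit law $P$ thus has $\boldsymbol\alpha\in\mathcal A$ and $E|\mathbf T|^q\le3$, and belongs to $\mathcal P_q$. Samples of size $n_j$ from $P$ and $P^{(j)}$ differ by at most $1/12$ in total variation, and their coefficients differ by at most $1/n_j\le n_j^{-\rho/2}$. So (A.8) gives (ii) at every $n_j$. $\square$

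### A.5. Proof for the autoregression

**Proof of Theorem 3.** One has $X_t\in J_i$ exactly when the last restart was $i$ steps earlier. After a restart at time $t$, the variables $(X_u,Y_u)$, $u\ge t$, depend only on innovations from time $t$ onward. This gives a stationary solution, whose $\beta$-mixing coefficient at lag $m$ is at most $2^{2-m}$.

When $X_t\in J_j$, we have $Y_{t-1}-RY_{t-2}=\varepsilon_{t-1}$, and

$$Y_t=RY_{t-1}+\beta(X_t)(Y_{t-1}-RY_{t-2})+\zeta(X_t)Y_{t-1}+\varepsilon_t.\tag{A.9}$$

At all other times $Y_t=R\chi(X_t)Y_{t-1}+\varepsilon_t$. Given the chain, $Y_t$ is therefore centered normal, with standard deviation at most $CR^i$ when $X_t\in J_i$. So $E|Y_t|^q\le C\sum_i2^{-i}R^{iq}<\infty$ for $q<\gamma$. Also given the chain, $\mathbf T_t=(Y_{t-1},Y_{t-2})^T$ is the sum of

$$\varepsilon_{t-1}(1,0)^T+\varepsilon_{t-2}(\alpha_1(X_{t-1}),1)^T$$

and an independent centered normal vector. Its covariance is uniformly bounded below, which gives (D2). Conditions (D1) and (D4) are immediate, with $L$ depending on $R$ and $\chi$.

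For the lower bound, let $j$ be the least integer with $R^{j-2}\ge n^{5r+6}$. With $u=2^{j+1}x-1$ and $m\in\{0,1\}$, take

$$\beta(x)=mc_02^{-jr}\psi(u),\qquad\zeta(x)=c_02^{-jr}n^{-3r}\sum_{i=0}^{n^3-1}B_i\,\psi(n^3u-i),$$

where the $B_i$ are independent and uniform on $[-1,1]$, and $c_0$ is small.

Given the restart times, the visits to $J_j$ have independent uniform positions. With probability tending to one, the visits at times $1,\ldots,n$ fall in the supports of distinct bumps $\psi(n^3u-i)$, at points where the bump is at least $n^{-2r-2}$. With probability tending to one, $X_{-1}$ and $X_0$ also exceed $2^{-j}$. Condition on such a chain. Then $(Y_{-1},Y_0)$ is unaffected by $\beta$ and $\zeta$, and each visit uses a new $B_i$.

By (A.9), changing $m$ amounts to shifting this uniform variable. At a visit, the two conditional laws of $Y_t$ given the past therefore differ in total variation by at most

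$$\min\big\{1,\ n^{5r+2}|\varepsilon_{t-1}|/|Y_{t-1}|\big\},$$

and at other times they agree. At a visit, $Y_{t-1}$ is normal with standard deviation at least $R^{j-2}$. Splitting according to whether $|Y_{t-1}|<n^{-2}R^{j-2}$ bounds the expectation of the last display by $2n^{-2}$. The two conditional laws of the sample thus differ by at most $2/n$.

The two versions of $\alpha_2$ have squared distance $c2^{-j(2r+1)}\ge cn^{-(2r+1)(5r+6)\gamma}$. The two-point argument of Step 5 completes the proof. $\square$
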